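\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Mh}{\widehat{M}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A Short Proof of the Continuous-Time Limit of\\ Stochastic ADMM and Its Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Li (arXiv:2404.14358) states that standard, linearized and gradient-based stochastic ADMM, with relaxation, are first-order weak approximations of a stochastic differential equation with small noise. We give a short proof that compares both the algorithm and the diffusion with one deterministic gradient flow. It uses only Taylor's formula, Gronwall's inequality and the standard moment bound for martingales. Milstein's theorem, the matching of moments and the expansion of the residual are not needed. For the linearized variants, the original statement omits a necessary lower bound on the proximal parameter. We find this bound exactly, prove the theorem whenever it holds, and give a counterexample whenever it fails.
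\end{abstract}

\section{Introduction}\label{sec1}
Many regularized learning problems take the form
\begin{equation}\label{problem}
\underset{x\in\R^d}{\operatorname{minimize}}~V(x):=f(x)+g(Ax),
\qquad f(x)=\E_\xi f(x,\xi),
\end{equation}
with a convex sample loss $f(\cdot,\xi)$, a convex regularizer $g$ and a matrix $A\in\R^{m\times d}$. The stochastic alternating direction method of multipliers (ADMM) introduces a variable $z$ for $Ax$ and a scaled multiplier $u$ for the constraint $Ax=z$. Each iteration consumes one term of an i.i.d.\ sequence $\xi_1,\xi_2,\dots$ of copies of $\xi$.

Zhou, Yuan, Li and Sun~\cite{ZYLS20} and Li~\cite{Li24} collect the common versions of the method in the \emph{generalized stochastic ADMM} (\emph{G-sADMM}):
\begin{subequations}\label{admm}
\begin{align}
x_{k+1}&=\argmin_x\ \hat{\mathcal L}_{k+1}(x,z_k,u_k),\label{admm-x}\\
z_{k+1}&=\argmin_z\Big\{g(z)+\frac\rho2\|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k\|^2\Big\},\label{admm-z}\\
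u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1},\label{admm-u}
\end{align}
\end{subequations}
where
\begin{align*}
\hat{\mathcal L}_{k+1}(x,z_k,u_k)
:={}&(1-\omega_1)f(x,\xi_{k+1})+\omega_1f'(x_k,\xi_{k+1})^\top(x-x_k)+\frac\tau2\|x-x_k\|^2\\
&+(1-\omega)\frac\rho2\|Ax-z_k+u_k\|^2+\omega\rho\,(Ax_k-z_k+u_k)^\top A(x-x_k).
\end{align*}
The parameters are the penalty $\rho>0$, the proximal weight $\tau\ge0$, the relaxation $\alpha\in(0,2)$ and the weights $\omega_1,\omega\in[0,1]$. Standard ADMM has $\omega_1=\omega=\tau=0$, linearized ADMM has $(\omega_1,\omega)=(0,1)$, and gradient-based ADMM has $(\omega_1,\omega)=(1,1)$.

\section{Main results}\label{sec2}
Put $\epsilon=1/\rho$, keep $c=\tau/\rho$ fixed, and assign the time $k\epsilon$ to step $k$. The \emph{stochastic modified equation} (SME) proposed for~\eqref{admm} in~\cite{ZYLS20,Li24} is
\begin{equation}\label{sme}
\Mh\,dX_t=-\nabla V(X_t)\,dt+\sqrt\epsilon\,\sigma(X_t)\,dW_t,
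\qquad
\Mh:=cI+\Big(\frac1\alpha-\omega\Big)A^\top A.
\end{equation}
Here $W$ is a standard Brownian motion in $\R^d$, and $\sigma$ is a measurable map such that $\sigma(x)\sigma(x)^\top$ is the covariance matrix of $f'(x,\xi)$. The main theorem of~\cite{Li24}, its Theorem~3.2, asserts that $\E\varphi(x_k)-\E\varphi(X_{k\epsilon})=\cO(\epsilon)$ on bounded time intervals for smooth $\varphi$. We prove the following.

\begin{enumerate}
\item[(i)] The assertion is true (Theorem~\ref{main}) whenever
\begin{equation}\label{stab}
c>\Big(\omega-\frac1\alpha\Big)\|A\|^2
\qquad\text{and}\qquad
c\ge\Big(\omega-\frac1{2-\alpha}\Big)\|A\|^2 .
\end{equation}
This condition is automatic if $\omega=0$. It also holds if $c\ge\|A\|^2/2$, which includes the usual choice $\tau\ge\rho\|A\|^2$ for the linearized methods.

\item[(ii)] Condition~\eqref{stab} is absent from~\cite{Li24}, but it is necessary. For every choice of $A$ and of the parameters that violates it, the assertion is false (Proposition~\ref{sharp}). Thus (i) covers the whole range of parameters in which the original theorem holds.
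\end{enumerate}

\subsection{Contributions}\label{sec2.1}
Our main contribution is a simpler proof. The argument in~\cite{ZYLS20,Li24} expands the residual $r_k=Ax_k-z_k$ and two auxiliary residuals in powers of $\epsilon$, in order to obtain a recursion in $x_k$ alone. It then matches one-step moments with the It\^o--Taylor expansion of~\eqref{sme} and invokes Milstein's weak convergence theorem~\cite{Mil86}. That theorem rests in turn on regularity estimates for the backward Kolmogorov equation.

Two observations replace these steps. First, $x_k$ and $X_{k\epsilon}$ both stay within $\cO(\sqrt\epsilon)$ of the gradient flow. Their fluctuations therefore contribute only $\cO(\epsilon)$ to a smooth expectation, and it is enough to estimate their means. Second, no variable has to be eliminated. The full iteration is an $\cO(\epsilon)$ perturbation of a fixed linear map with bounded powers, and the gradient flow can simply be substituted into it.

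The second observation also closes a gap. The elimination in~\cite{Li24} uses the relation $r_k=(\frac1\alpha-1)A(x_{k+1}-x_k)+\cO(\epsilon^2)$. For $\alpha\ne1$ this fails in general, even under~\eqref{stab}: the left side is known before $\xi_{k+1}$ is drawn, while the right side depends on $\xi_{k+1}$ at order $\epsilon$. We need the relation only along a deterministic reference sequence, where it holds by construction.

\subsection{Related work}\label{sec2.2}
Relaxed ADMM is due to Eckstein and Bertsekas~\cite{EB92}, and stochastic and online versions appear in~\cite{WB12,OHTG13,Suz13}. Deterministic continuous-time models of ADMM were derived in~\cite{FRV18,YZLS19}, and~\cite{GWX23} studies deterministic and stochastic models for a nonconvex linearized method. The closest works are~\cite{ZYLS20,Li24}. The equation~\eqref{sme}, the optimality conditions and the matrices $M$ and $B$ used below all appear in~\cite{Li24}, although we rely on none of its results. Sharp lower bounds on the proximal parameter are also known for a different question, convergence as $k\to\infty$ at fixed $\rho$~\cite{JWC17}.

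Modified equations for stochastic gradient descent were developed by Li, Tai and E~\cite{LTE17,LTE19}. In that setting the gradient flow is known to be a first-order weak approximation as well; see Ankirchner and Perko~\cite{AP24} for a precise comparison. The idea that an $\cO(\epsilon)$ variance yields an $\cO(\epsilon)$ bias through Taylor's formula goes back at least to Norman's work on slow learning~\cite{Nor72}, and has a counterpart in mean-field theory~\cite{Gas17}. Deducing convergence from consistency and bounded powers is the classical method of Dahlquist~\cite{Dah56}. What we add is a formulation of G-sADMM to which these ideas apply directly, together with the exact condition~\eqref{stab}.

\section{Weak approximation to stochastic ADMM}\label{sec3}
Fix $T>0$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. Let $\cF^j$ be the class of $C^j$ maps whose derivatives of order at most $j$ grow at most polynomially. The constants $C$, and those implied by $\cO(\cdot)$, are deterministic and uniform in $\epsilon\in(0,1)$ and in the times $t,k\epsilon\in[0,T]$. They may depend on all other data, including $p$ and the test function.

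\subsection{Moment bounds and weak approximation}\label{sec3.1}
We use two standard cases of the Burkholder--Davis--Gundy inequality~\cite[Theorem~26.12]{Kal02}. Let $p\ge2$. If $\eta_0,\eta_1,\dots$ are independent centered random vectors and $S_t$ is a progressively measurable matrix process, all bounded by a fixed constant, then
\begin{equation}\label{bdg}
\Big\|\sum_{k<n}\eta_k\Big\|_{L^p}\le C\sqrt n,
\qquad
\E\sup_{t\le T}\Big\|\int_0^tS_s\,dW_s\Big\|^p\le C,
\end{equation}
with $C$ independent of $n$. The next lemma will be applied once to the SME and once to the algorithm.

\begin{lemma}\label{lem}
For each $\epsilon$, let $Y_t$ be a measurable process and $y_t=\cO(1)$ a measurable deterministic path on $[0,T]$. Suppose that $e_t:=Y_t-y_t$ satisfies
\begin{enumerate}
\item[(a)] $\|e_t\|_{L^p}=\cO(\sqrt\epsilon)$ for every $p\ge2$;
\item[(b)] $\|\E e_t\|\le C\epsilon+C\int_0^t\|\E h(Y_s)-h(y_s)\|\,ds$ for some $h\in\cF^2$ independent of $\epsilon$.
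\end{enumerate}
Then $\E\varphi(Y_t)=\varphi(y_t)+\cO(\epsilon)$ for every $\varphi\in\cF^2$.
\end{lemma}

\begin{proof}
For $\psi\in\cF^2$, Taylor's formula gives $\psi(Y_t)=\psi(y_t)+D\psi(y_t)e_t+\cO(\|e_t\|^2+\|e_t\|^q)$ for some $q\ge2$. Taking expectations and using (a),
\begin{equation}\label{taylor}
\|\E\psi(Y_t)-\psi(y_t)\|\le C\|\E e_t\|+C\epsilon .
\end{equation}
Insert~\eqref{taylor} with $\psi=h$ into (b). Gronwall's inequality gives $\E e_t=\cO(\epsilon)$. Now use~\eqref{taylor} with $\psi=\varphi$.
\end{proof}

\subsection{Main results}\label{sec3.2}
We need only the following part of Assumptions I and II of~\cite{Li24}.

\medskip\noindent
\emph{Assumption I.} The functions $f(\cdot,\xi)$ and $g$ are convex, and $A$ has full column rank.

\medskip\noindent
\emph{Assumption II.} Almost surely, $f''(\cdot,\xi)$, $g''$ and $f'(0,\xi)$ are bounded by a deterministic constant. Moreover $f,g\in\cF^3$, and $\E\|f'(x,\xi)\|^2$ is bounded in $x$.

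\medskip\noindent
In particular $\E f'(x,\xi)=f'(x)$ by dominated convergence, $\nabla V$ is Lipschitz, and $\sigma$ is bounded.

\begin{theorem}[SME for G-sADMM]\label{main}
Suppose that Assumptions I and II hold, and that $\alpha\in(0,2)$, $\omega_1,\omega\in[0,1]$ and $c\ge0$ satisfy~\eqref{stab}. Fix $x_0$, and start~\eqref{admm} from $z_0=Ax_0$ and a deterministic $u_0=\cO(\epsilon)$. Then the iterates are well defined and $\Mh$ is positive definite. If $X$ is any solution of~\eqref{sme} with $X_0=x_0$, then for every $T>0$ and $\varphi\in\cF^2$ there is a constant $C$ such that
\begin{equation}\label{weak}
|\E\varphi(X_{k\epsilon})-\E\varphi(x_k)|\le C\epsilon
\qquad\text{for all }\epsilon\in(0,1)\text{ and }0\le k\le\lfloor T/\epsilon\rfloor .
\end{equation}
\end{theorem}

\begin{remark}
The statement in~\cite{Li24} has the narrower choices $\omega_1,\omega\in\{0,1\}$ and $\varphi\in\cF^4$. It does not specify $u_0$, but its proof and experiments take the unscaled multiplier $\rho u_0$ to be $g'(z_0)$. Our hypothesis includes this choice, and also $u_0=0$.
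\end{remark}

\begin{proposition}[Necessity of~\eqref{stab}]\label{sharp}
Let $A$ have full column rank, let $\alpha\in(0,2)$, $\omega_1,\omega\in[0,1]$ and $c\ge0$, and suppose that~\eqref{stab} fails. Choose a unit vector $v$ with $A^\top Av=\|A\|^2v$, and set
\[
f(x,\xi)=\varphi(x)=v^\top x,\qquad g=0,\qquad x_0=0,\qquad z_0=u_0=0 .
\]
Then $x_1$ does not exist, or~\eqref{sme} has no solution, or the left side of~\eqref{weak} at $k=\lfloor T/\epsilon\rfloor$ tends to infinity as $\epsilon\to0$.
\end{proposition}

These $f$ and $g$ are linear, so they satisfy all the assumptions of~\cite{Li24}.

\section{Proofs of the main theorem and the proposition}\label{sec4}

\paragraph{Proof of Theorem~\ref{main}.}
\emph{Step 1: the matrices.} Define the symmetric matrices
\[
M:=cI+(1-\omega)A^\top A,\qquad B:=(1-\alpha)(I-AM^{-1}A^\top),
\]
where the invertibility of $M$ is checked below. For an eigenpair $A^\top Av=\lambda v$, so that $0<\lambda\le\|A\|^2$, put
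\[
a:=\lambda+\alpha(c-\omega\lambda),\qquad \tilde a:=\lambda+(2-\alpha)(c-\omega\lambda).
\]
Direct substitution gives
\begin{equation}\label{eig}
\Mh v=\frac a\alpha\,v,\qquad Mv=\frac{\tilde a+a}2\,v,\qquad BAv=\frac{\tilde a-a}{\tilde a+a}\,Av .
\end{equation}
Condition~\eqref{stab} says that $a>0$ and $\tilde a\ge0$ at $\lambda=\|A\|^2$. The same then holds for every eigenvalue, because $a/\lambda$ and $\tilde a/\lambda$ are nonincreasing in $\lambda$. Hence $\Mh$ and $M$ are positive definite. Since $B=(1-\alpha)I$ on $\ker A^\top$, all eigenvalues of $B$ lie in $[-1,1)$.

\medskip\noindent
\emph{Step 2: the SME follows the gradient flow.} The field $b:=-\Mh^{-1}\nabla V$ is Lipschitz and belongs to $\cF^2$. Let $\bar x\in C^2([0,T])$ solve $\bar x'=b(\bar x)$ with $\bar x(0)=x_0$. Then
\[
X_t-\bar x(t)=\int_0^t\big(b(X_s)-b(\bar x(s))\big)\,ds+\sqrt\epsilon\,N_t,
\qquad N_t:=\int_0^t\Mh^{-1}\sigma(X_s)\,dW_s .
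\]
Gronwall's inequality gives $\|X_t-\bar x(t)\|\le C\sqrt\epsilon\,\sup_{s\le T}\|N_s\|$, so condition (a) of Lemma~\ref{lem} follows from~\eqref{bdg}. Condition (b) holds with $h=b$ because $\E N_t=0$. Therefore
\begin{equation}\label{half1}
\E\varphi(X_t)=\varphi(\bar x(t))+\cO(\epsilon).
\end{equation}

\medskip\noindent
\emph{Step 3: the algorithm is a perturbed linear recursion.} Let $r_k:=Ax_k-z_k$ and $Y_k:=(x_k,r_k,u_k)$. After multiplication by $\epsilon$, the objectives in~\eqref{admm-x} and~\eqref{admm-z} are strongly convex with moduli $\lambda_{\min}(M)$ and $1$. A differentiable $\mu$-strongly convex function $\Phi$ has a unique minimizer, of norm at most $\|\Phi'(0)\|/\mu$. So the iterates are well defined and
\begin{equation}\label{growth}
\|Y_{k+1}\|\le C(1+\|Y_k\|).
\end{equation}
The optimality condition for~\eqref{admm-x}, the update~\eqref{admm-u} and the optimality condition for~\eqref{admm-z} read
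\begin{subequations}\label{opt}
\begin{align}
M(x_{k+1}-x_k)+A^\top(r_k+u_k)&=-\epsilon F_{k+1},\\
r_{k+1}-(1-\alpha)\big(r_k+A(x_{k+1}-x_k)\big)-(u_{k+1}-u_k)&=0,\\
u_{k+1}&=\epsilon g'(Ax_{k+1}-r_{k+1}),
\end{align}
\end{subequations}
where $F_{k+1}:=\omega_1f'(x_k,\xi_{k+1})+(1-\omega_1)f'(x_{k+1},\xi_{k+1})$. The left sides have the form $PY_{k+1}-QY_k$, with matrices $P,Q$ independent of $\epsilon$. The matrix $P$ is invertible: solve for $x_{k+1}$, then $u_{k+1}$, then $r_{k+1}$. Multiplying~\eqref{opt} by $P^{-1}$ gives
\[
Y_{k+1}=LY_k+\epsilon G(Y_k,Y_{k+1},\xi_{k+1}),\qquad L:=P^{-1}Q,
\]
where $G(\cdot,\cdot,\xi)$ does not depend on $\epsilon$ and is Lipschitz with linear growth, uniformly in $\xi$. By~\eqref{growth}, $Y_{k+1}-LY_k=\cO(\epsilon(1+\|Y_k\|))$. Replacing $Y_{k+1}$ by $LY_k$ inside $G$, we obtain
\begin{equation}\label{rec}
Y_{k+1}=LY_k+\epsilon H(Y_k,\xi_{k+1})+\cO\big(\epsilon^2(1+\|Y_k\|)\big),
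\qquad H(Y,\xi):=G(Y,LY,\xi).
\end{equation}
The mean $h:=\E H(\cdot,\xi)$ is built from $f'$, $g'$ and linear maps, so $h\in\cF^2$.

To find $L$, set the right sides of~\eqref{opt} to zero. This shows that $L$ maps into the subspace $\{u=0\}$, and that $L(x,r,0)=(x-M^{-1}A^\top r,\,Br,\,0)$. Thus
\[
L^n(x,r,0)=\big(x-M^{-1}A^\top(I-B)^{-1}(I-B^n)r,\ B^nr,\ 0\big),
\]
and Step 1 gives $\sup_n\|L^n\|<\infty$.

\medskip\noindent
\emph{Step 4: the gradient flow satisfies the averaged recursion.} With $\bar x$ and $\bar x'$ evaluated at $k\epsilon$, define
\[
y_k:=\Big(\bar x,\ \ \epsilon\big(\tfrac1\alpha-1\big)A\bar x',\ \ \epsilon g'(A\bar x)\Big).
\]
Then $y_{k+1}-y_k=(\epsilon\bar x',0,0)+\cO(\epsilon^2)$. Substitute $y_k,y_{k+1}$ for $Y_k,Y_{k+1}$ in~\eqref{opt}. Up to $\cO(\epsilon^2)$, the three left sides become
\[
\epsilon\big(\Mh\bar x'+A^\top g'(A\bar x)\big)=-\epsilon f'(\bar x),
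\qquad
\epsilon\big(\alpha(\tfrac1\alpha-1)-(1-\alpha)\big)A\bar x'=0,
\qquad
\epsilon g'(A\bar x).
\]
Up to $\cO(\epsilon^2)$, these are also the expectations of the three right sides. In other words, $y_{k+1}=Ly_k+\epsilon\,\E G(y_k,y_{k+1},\xi)+\cO(\epsilon^2)$. Replacing $y_{k+1}$ by $Ly_k$ inside $G$ as before,
\begin{equation}\label{ref}
y_{k+1}=Ly_k+\epsilon h(y_k)+\cO(\epsilon^2).
\end{equation}

\medskip\noindent
\emph{Step 5: the algorithm follows the gradient flow.} Let $e_k:=Y_k-y_k$, so that $e_0=\cO(\epsilon)$. Subtract~\eqref{ref} from~\eqref{rec} and iterate. For $n\epsilon\le T$,
\begin{equation}\label{duhamel}
e_n=L^ne_0+\epsilon\sum_{k<n}L^{n-1-k}\Big[H(Y_k,\xi_{k+1})-h(y_k)+\cO\big(\epsilon(1+\|e_k\|)\big)\Big].
\end{equation}
The bracket equals $\eta_k+\cO(\epsilon+\|e_k\|)$, where $\eta_k:=H(y_k,\xi_{k+1})-h(y_k)$. Since $y_k$ is deterministic, for fixed $n$ the vectors $L^{n-1-k}\eta_k$ are independent, centered and uniformly bounded. By~\eqref{bdg},
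\[
\|e_n\|_{L^p}\le C\sqrt\epsilon+C\epsilon\sum_{k<n}\|e_k\|_{L^p},
\]
and the discrete Gronwall inequality gives $\|e_n\|_{L^p}=\cO(\sqrt\epsilon)$. Next take expectations in~\eqref{duhamel}. As $\xi_{k+1}$ is independent of $Y_k$, and $\E\|e_k\|=\cO(1)$ by the bound just proved,
\[
\|\E e_n\|\le C\epsilon+C\epsilon\sum_{k<n}\|\E h(Y_k)-h(y_k)\| .
\]
These are conditions (a) and (b) of Lemma~\ref{lem} for the step functions $Y_{\lfloor t/\epsilon\rfloor}$ and $y_{\lfloor t/\epsilon\rfloor}$. With the test function $(x,r,u)\mapsto\varphi(x)$, the lemma yields
\[
\E\varphi(x_k)=\varphi(\bar x(k\epsilon))+\cO(\epsilon).
\]
Together with~\eqref{half1}, this proves~\eqref{weak}.\hfill$\square$

\begin{remark}\label{rem-sigma}
The proof uses nothing about $\sigma$ except that it is bounded and measurable. So~\eqref{weak} holds for every such diffusion coefficient, including $\sigma=0$. As for stochastic gradient descent~\cite{AP24}, a weak estimate of order one does not by itself single out the covariance of the noise.
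\end{remark}

\paragraph{Proof of Proposition~\ref{sharp}.}
Take $a,\tilde a$ as in Step 1 with $\lambda=\|A\|^2$, and let $\mu:=(\tilde a+a)/2=c+(1-\omega)\lambda\ge0$. If $\mu=0$, then $c=0$ and $\omega=1$, so $\hat{\mathcal L}_1=v^\top x$ has no minimizer. Since $\sigma=0$, every solution of~\eqref{sme} from $X_0=0$ satisfies $a\,v^\top X_t=-\alpha t$. Hence there is no solution if $a=0$.

In the remaining case $M$ is positive definite, and $a<0$ or $\tilde a<0$. Thus
\[
\beta:=\frac{\tilde a-a}{\tilde a+a}=1-\frac a\mu=\frac{\tilde a}\mu-1
\]
satisfies $|\beta|>1$. In particular $\alpha\ne1$, since $\alpha=1$ gives $\beta=0$. By~\eqref{opt}, we have $u_k=0$, $x_k=\theta_kv$ and $r_k=q_kAv$, where $\theta_0=q_0=0$ and
\[
\mu(\theta_{k+1}-\theta_k)+\lambda q_k=-\epsilon,
\qquad
q_{k+1}=(1-\alpha)(q_k+\theta_{k+1}-\theta_k).
\]
These equations imply $q_{k+1}=\beta q_k-\epsilon(1-\alpha)/\mu$ and $a(\theta_{k+1}-\theta_k)=\lambda(q_{k+1}-q_k)-\alpha\epsilon$. Solving the first and summing the second, we find
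\begin{equation}\label{blowup}
\varphi(x_k)-\varphi(X_{k\epsilon})=\frac{\lambda q_k}{a}=\frac{\lambda(1-\alpha)}{a^2}\,\epsilon\,(\beta^k-1).
\end{equation}
At $k=\lfloor T/\epsilon\rfloor$, the absolute value of the right side tends to infinity as $\epsilon\to0$.\hfill$\square$

\section{Examples}\label{sec5}

\subsection{A toy example}
Positive definiteness of $\Mh$ cannot replace~\eqref{stab}. Take $d=m=1$, $A=1$, $\omega=1$, $\alpha=1/2$ and $c=1/4$, with $f(x,\xi)=x$, $g=0$ and zero initial data. Then $M=1/4$ and $\Mh=5/4$, so both the algorithm and the SME are well defined. Nevertheless~\eqref{blowup} gives
\[
x_k-X_{k\epsilon}=\tfrac{32}{25}\,\epsilon\,\big((-\tfrac32)^k-1\big).
\]

\subsection{Thresholds in the regression experiments}
In the regression experiments of~\cite[Section~5.2]{Li24}, $A$ is half the $3\times3$ Hilbert matrix, so $\|A\|^2\approx0.496$. For $\omega=1$ and $\alpha=3/2$, condition~\eqref{stab} becomes $c>\|A\|^2/3\approx0.165$, which is the critical value reported there. Li also observes divergence for $c<0.16$ under under-relaxation, although $\Mh$ is then positive definite, and leaves this unexplained. The second inequality in~\eqref{stab} gives a threshold of just this kind. For $\omega=1$ and $\alpha<1$ it reads $c\ge\frac{1-\alpha}{2-\alpha}\|A\|^2$, and the right side is about $0.165$ at $\alpha=1/2$. The value of $\alpha$ in that experiment is not reported, so we cannot make an exact comparison.

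\section{Conclusion and discussion on future works}\label{sec6}
The first-order weak approximation of G-sADMM by its SME follows from comparing each of them with the gradient flow $\Mh\bar x'=-\nabla V(\bar x)$. It holds for all admissible objectives exactly when the parameters satisfy~\eqref{stab}. Two questions are not addressed here. One is a second-order modified equation, for which the choice of $\sigma$ would matter, in contrast with Remark~\ref{rem-sigma}. The other is a nonsmooth regularizer such as the $\ell_1$ norm, for which the Taylor estimate~\eqref{taylor} is not available.

\end{document}
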